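# A Sharp Approximation Curve for Variable Selection in Gaussian Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem, formulated by Wang, Dey and Xie, of weighting $d$ out of $D$ variables to maximize the squared Gaussian kernel maximum mean discrepancy (MMD) between two distributions. We determine how well it can be approximated. Suppose the optimal value is at least $c\in[0,2)$, and let $\psi(c)=\max\{0,2c-2\}$. The value $\psi(c)-\epsilon$ can be attained in polynomial time with $O(\epsilon^{-3})$ variables and $O(\epsilon^{-5}\log D)$ samples, for every $d$, every bandwidth and every pair of distributions. From a computational perspective, attaining $\psi(c)+\epsilon$ is NP-hard, and impossible in time $D^{o(d)}$ under Gap-ETH. From a statistical viewpoint, it requires $\Omega(d)$ variables and $\Omega(d\log(D/d))$ samples. For weak signals, we show that the problem on $n$ samples has no polynomial-time $n^{1-\epsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$, with or without variance regularization.

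## 1. Introduction

A two-sample test receives i.i.d. samples $\mathbf x^n=\{x_i\}_{i=1}^n$ and $\mathbf y^n=\{y_i\}_{i=1}^n$ from distributions $\mu$ and $\nu$ on $\mathbb R^D$, and decides whether $\mu=\nu$. When $D$ is large, one also wants a short list of variables that explains the difference.

Wang, Dey and Xie [21] find such a list by maximizing a variance-regularized kernel MMD over kernels that use at most $d$ variables. For their linear kernel, they reduce this task to a sparse trust region subproblem and give approximation guarantees. For the Gaussian kernel, which is the most flexible of their three choices, they obtain their best sample size, of order $d\log(D/d)$, but their algorithm is a heuristic. They leave the design of more efficient algorithms as future work.

In this paper, we determine how far their results for the Gaussian kernel can be improved. Write $\mathrm{OPT}\in[0,2]$ for the largest squared MMD available with $d$ variables. Running time, sample size and sparsity are all governed by one curve,
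$$\psi(c)=\max\{0,\,2c-2\}.$$
Under the promise $\mathrm{OPT}\ge c$, for fixed $c<2$ and $\epsilon>0$, the worst-case costs are as follows.

| | To attain $\psi(c)-\epsilon$ | To attain $\psi(c)+\epsilon$ |
|---|---|---|
| Variables | $O(\epsilon^{-3})$ | $\Omega(d)$ |
| Samples | $O(\epsilon^{-5}\log D)$ | $\Omega(d\log(D/d))$ |
| Time | polynomial | NP-hard; not $D^{o(d)}$ under Gap-ETH |

Our contributions are the following.

- We prove that any weighted Gaussian kernel with squared MMD $\Gamma$ can be replaced by one that uses $m$ variables, has the same bandwidth, and has squared MMD at least $2\Gamma-2-56m^{-1/3}$ (Theorem 1). No assumption on the distributions is needed. This gives the left column of the table (Theorem 2).
- From the computational perspective, we show that no efficient algorithm improves on this curve, even if it may use all $D$ variables and any bandwidth (Theorem 3). We also rule out every approximation ratio that is polynomial in $d$ and $D$ (Theorem 4).
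- From the statistical perspective, we show that the order $d\log(D/d)$ in [21] is necessary as soon as one asks for more than the curve (Theorem 5). The sample complexity of testing itself jumps from $O(\log D)$ to $\Omega(d\log D)$ as the separation falls below $1$ (Theorem 6).

**Notations.** Let $[n]=\{1,\dots,n\}$. For a vector $x$, we write $x^{(s)}$ for an entry, $x^{(S)}$ for a subvector, and $\|x\|_0$ for the number of non-zero entries. The standard basis vectors are $\mathbf e_s$, and $\delta_x$ is the point mass at $x$. For a positive semi-definite kernel $K$ and finite signed measures $\xi,\chi$, let $K(\xi,\chi)=\iint K\,d\xi\,d\chi$, $K(x,\chi)=K(\delta_x,\chi)$ and $\|\xi\|_K=K(\xi,\xi)^{1/2}$.

### Related work

**Variable selection with kernels.** Song et al. [18] select variables greedily with a dependence measure closely related to the MMD of [9]. Sutherland et al. [19] learn one weight per variable by optimizing a proxy for testing power, and Liu et al. [13] prove uniform convergence for such criteria. Mitsuzawa et al. [15] add an $\ell_1$ penalty and define the set of variables to be recovered. We are not aware of an earlier approximation guarantee at arbitrary bandwidth, or of an earlier inapproximability theorem, for the Gaussian kernel problem.

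**Sparse quadratic optimization.** The guarantees of [21] for the linear kernel extend results on sparse PCA [3, 4]. They give a polynomial-time ratio of $\min\{\sqrt d,D/d\}$ up to additive terms. Li and Xia [12] recently showed that the $\ell_1$ relaxation of sparse PCA is NP-hard. These results concern quadratic objectives and do not cover the Gaussian kernel.

**Hardness of learning conjunctions.** Feldman [7] and Feldman et al. [8] proved that it is NP-hard to distinguish samples that a conjunction fits almost perfectly from samples on which no conjunction has a noticeable advantage. The case $c<1$ of Theorem 3(I) is essentially a consequence of their results, and our Label Cover gadget is a simplified form of the one in [8]. We give it in full so that it can be combined with the running time bound of Manurangsi [14]. Theorem 4 amplifies a gap by parity products and subsampling, an idea used for linear equations by Håstad and Venkatesh [10].

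**Coordinate sampling.** The proof of Theorem 1 uses Maurey's empirical method [16] and leverage score sampling [5]. The latter has been used to select variables for linear $k$-means [2]. Those arguments preserve the objective approximately, which is impossible here (Example 1). The main new step is an exact bound on the worst-case loss.

## 2. Background

For weights $w\in\mathbb R_+^D$, let $\langle x,y\rangle_w=\sum_s w^{(s)}x^{(s)}y^{(s)}$, $\|x\|_w^2=\langle x,x\rangle_w$, and
$$K_w(x,y)=\exp\big(-\|x-y\|_w^2\big).$$
The Gaussian kernel of [21] has a bandwidth $\sigma^2$ and a unit vector $z$ with at most $d$ non-zero entries. It equals $K_w$ with $w^{(s)}=(z^{(s)})^2/(2\sigma^2)$. Thus, with $\beta=1/(2\sigma^2)$, the feasible set is
$$\mathcal W(d,\beta)=\{w\in\mathbb R_+^D:\ \|w\|_1=\beta,\ \|w\|_0\le d\}.$$

**Definition 1 (Selection Objectives).** Let
$$\Gamma(w)=\mathrm{MMD}^2(\mu,\nu;K_w)=\|\mu-\nu\|_{K_w}^2,\qquad \mathrm{OPT}=\max_{w\in\mathcal W(d,\beta)}\Gamma(w).$$
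Let $f_w(x)=K_w(x,\mu-\nu)$ be the witness function, and let $(x,y)$ follow a coupling of $\mu$ and $\nu$. For $\lambda\ge0$, define
$$\mathcal V(w)=4\operatorname{Var}\big(f_w(x)-f_w(y)\big),\qquad F_\lambda(w)=\Gamma(w)-\lambda\mathcal V(w).$$

All our bounds on $\mathcal V$ hold for every coupling. The independent coupling gives the asymptotic variance of the MMD statistic under the alternative.

A data set $(\mathbf x^n,\mathbf y^n)$ defines an instance through its empirical distributions, coupled by the pairs $(x_i,y_i)$. We then write $\Gamma_n$, $\mathrm{OPT}_n$, $\mathcal V_n$ and $F_{\lambda,n}$. Here $\mathcal V_n$ is exactly the variance estimator of [21], and $\Gamma_n$ is within $4/n$ of their unbiased statistic $\widehat{\mathrm{MMD}}^2$. Hence $F_{\lambda,n}$ is their objective up to $4/n$.

Since $(f_w(x)-f_w(y))^2\le\Gamma(w)\|\delta_x-\delta_y\|_{K_w}^2\le2\Gamma(w)$, we have
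$$(1-8\lambda)\,\Gamma(w)\le F_\lambda(w)\le\Gamma(w).\tag{1}$$
The guarantees of [21] for the Gaussian kernel are stated for $\lambda<\mathrm{OPT}/16\le1/8$, where the factor on the left is positive.

## 3. Formulation

A *selection rule* receives $d$, $\beta$ and $n$ independent samples from each of $\mu$ and $\nu$, and returns weights $\hat w$.

**Definition 2 (Attainable Guarantee).** A rule *attains* $(c,c')$ if, whenever $\mathrm{OPT}\ge c$, its output satisfies $\Gamma(\hat w)\ge c'$ with probability at least $2/3$.

Our algorithm always returns a feasible $\hat w\in\mathcal W(d,\beta)$. Our lower bounds allow any $\hat w\in\mathbb R_+^D$. The following example shows where $\psi$ comes from.

**Example 1 (One common and many rare differences).** Let $\mu=\delta_{\mathbf 0}$ and $\nu=b\,\delta_{\mathbf e_0}+\frac{1-b}{k}\sum_{s=1}^k\delta_{\mathbf e_s}$. With large weights on all $k+1$ variables, $\Gamma$ is close to $1+b^2+(1-b)^2/k$. With only $m\ll k$ variables, almost all of the rare points collapse onto the origin. There they cancel mass of $\mu$, and $\Gamma\le2b^2+O(m/k)$. The points $(1+b^2,2b^2)$ form the graph of $\psi$ on $[1,2]$. ♣

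## 4. Algorithm

### 4.1 Sparsification

We first show that no pair of distributions behaves worse than Example 1.

**Theorem 1 (Sparsification of the Gaussian MMD).** *Let $\mu,\nu$ be probability measures on $\mathbb R^D$, let $w\in\mathbb R_+^D$ be non-zero, and let $m\ge1$ be an integer. There exists $\tilde w\in\mathbb R_+^D$, supported on at most $m$ of the variables used by $w$, such that $\|\tilde w\|_1=\|w\|_1$ and*
$$\Gamma(\tilde w)\ \ge\ 2\,\Gamma(w)-2-56\,m^{-1/3}.$$

The proof draws a few landmark points from $\mu$ and $\nu$, and samples coordinates so as to preserve the geometry of the landmarks. The kernel value between a general point $x$ and a landmark may still change from nearly $0$ to $1$, as in Example 1. However, the values between $x$ and the different landmarks change by approximately a common factor. So a point that was attached to the $\mu$-landmarks cannot move to the $\nu$-landmarks, and only unattached mass can cause cancellation. Accounting for that mass gives the factor $2$.

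### 4.2 Approximation algorithm

By Theorem 1, it suffices to search over small supports. We use a grid that depends on the data, so that no bound on their range is needed.

> **Algorithm 1** (Search over $m$ variables).
> **Input:** data $(\mathbf x^n,\mathbf y^n)$, $\beta>0$, $m\le d$, and $\epsilon\in(0,1)$.
> 1. Set $N=\lceil48m/\epsilon\rceil$. For each $s$, let $H_s$ be the set of non-zero squared differences between observed values of variable $s$.
> 2. Set $G_s=\{j\beta/N:0\le j\le N\}\cup\{j/(Nh):0\le j\le N^2,\ h\in H_s\}$, where $j$ is an integer.
> 3. For each non-zero $w\in\prod_sG_s$ with $\|w\|_0\le m$, evaluate $\Gamma_n(\beta w/\|w\|_1)$ to accuracy $\epsilon/12$.
> 4. Return the vector $\hat w=\beta w/\|w\|_1$ with the largest computed value.

**Theorem 2 (Performance of Algorithm 1).** *Algorithm 1 runs in time $(nD/\epsilon)^{O(m)}$, up to a polynomial factor in the bit length of the input. There is a universal constant $C$ such that the following hold.*

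*(I) If $m=\min\{d,\lceil(168/\epsilon)^3\rceil\}$, then $\Gamma_n(\hat w)\ge\psi(\mathrm{OPT}_n)-\epsilon$ on every data set.*

*(II) If, in addition, $n\ge C\epsilon^{-5}\log(2D)$, then $\Gamma(\hat w)\ge\psi(\mathrm{OPT})-\epsilon$ with probability at least $0.9$.*

*(III) If $m=d$ and $n\ge C\epsilon^{-2}d\log(eD/d)$, then $\Gamma(\hat w)\ge\mathrm{OPT}-\epsilon$ with probability at least $0.9$.*

## 5. Computational Lower Bounds

Next, we show that the guarantee $\psi$ is optimal. The randomized Gap-ETH states that, for some $\gamma>0$, no randomized algorithm running in time $2^{o(N)}$ distinguishes satisfiable 3-CNF formulas on $N$ variables from those that are not $(1-\gamma)$-satisfiable.

**Theorem 3 (Hardness above the Curve).** *Fix $c\in[0,2)$ and $\epsilon>0$.*

*(I) Given a binary data set, $d$ and $\beta$, it is NP-hard to distinguish*
$$\mathrm{OPT}_n\ge c\qquad\text{from}\qquad\sup_{w\in\mathbb R_+^D}\Gamma_n(w)\le\psi(c)+\epsilon.$$
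*If $c<1$, then for every fixed $\lambda\ge0$ the first case can be strengthened to $\max_{\mathcal W(d,\beta)}F_{\lambda,n}\ge c$.*

*(II) Under randomized Gap-ETH, no selection rule that runs in time $h(d)D^{o(d)}$, for any function $h$, attains $(c,\psi(c)+\epsilon)$.*

By Theorem 2(III), the exponent in part (II) is of the right order whenever $\psi(c)+\epsilon<c$.

The two theorems also locate the threshold for the variance-regularized problem, for every $\lambda<1/8$. If its optimal value is at least $c>1$, then by (1) Algorithm 1 finds a solution of value at least $(1-8\lambda)(2c-2-\epsilon)$. If its optimal value is only known to be at least $1-\epsilon$, then finding a solution of value $\epsilon$ is NP-hard.

When the optimal value is small, it is natural to ask for a multiplicative guarantee instead.

**Theorem 4 (Hardness for Weak Signals).** *Fix $\epsilon\in(0,1/2)$ and $\lambda\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes, among binary data sets with $D\le n^\epsilon$,*
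$$\max_{w\in\mathcal W(d,\beta)}F_{\lambda,n}(w)\ge n^{-\epsilon}\qquad\text{from}\qquad\sup_{w\in\mathbb R_+^D}\Gamma_n(w)\le n^{-1+\epsilon}.$$

Thus neither the ratio $n^{1-\epsilon}$ nor any fixed power of $D$ is achievable. In particular, the ratio $\min\{\sqrt d,D/d\}$ has no counterpart for the Gaussian kernel.

For $\lambda=0$ and unconstrained weights, the exponent of $n$ is optimal. Indeed, let $\xi$ be the difference of the two empirical probability vectors. Then $\Gamma_n(w)\le\|\xi\|_1^2/2$ for every $w$, while $\Gamma_n(w)\to\|\xi\|_2^2\ge\|\xi\|_1^2/(2n)$ as all weights tend to infinity.

## 6. Statistical Properties

The same curve appears when computation is unlimited.

**Theorem 5 (Variables and Samples above the Curve).** *Fix $c\in[0,2)$ and $\epsilon>0$. There are constants $\kappa,C>0$ such that, for all $d\ge C$ and $D\ge Cd$ and a suitable $\beta=\Theta(d)$, the following hold.*

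*(I) There are $\mu,\nu$ on $\{0,1\}^D$ with $\mathrm{OPT}\ge c$ for which $\Gamma(w)\ge\psi(c)+\epsilon$ implies $\|w\|_0\ge\kappa d$.*

*(II) Every selection rule that attains $(c,\psi(c)+\epsilon)$ needs $n\ge\kappa d\log(D/d)$.*

**Theorem 6 (Threshold for Testing).** *Consider testing $\mu=\nu$ against $\mathrm{OPT}\ge c$ with both error probabilities at most $1/3$.*

*(I) If $c\in(1,2]$ is fixed, a polynomial-time test succeeds with $n=O((c-1)^{-5}\log(2D))$, for all $d$ and $\beta$.*

*(II) If $c\in(0,1)$, there are $\kappa,C>0$ such that, for $d\ge C$, $D\ge d^3$ and a suitable $\beta=\Theta(d)$, every test needs $n\ge\kappa d\log D$.*

**Remark 1 (Role of the bandwidth).** The hard instances have $\sigma^2=\Theta(1/d)$, so each selected variable receives a constant weight. Some growth of $\beta$ is necessary. Suppose the data lie in $[-R,R]^D$. Sample $m$ coordinates from $w/\beta$ and give each draw weight $\beta/m$. A squared distance $u$ is then estimated without bias and with variance at most $4R^2\beta u/m$. By (2) below, the expected change in $\Gamma$ is at most $8R\sqrt{\beta/m}$. Hence Algorithm 1 is an additive approximation scheme when $\beta R^2$ is bounded. ♣

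**Remark 2 (Other radial kernels).** Theorems 1, 3(I) and 5 hold with the same curve for every kernel $\int K_{tw}\,d\varrho(t)$, where $\varrho$ is a probability measure on $(0,\infty)$. This includes the Matérn and inverse multiquadric kernels. The sampling probabilities in Appendix A are unchanged when $w$ is scaled, so (6) can be integrated over $t$ before the landmarks are chosen. Lemma 3(I) can be integrated as well, which only changes the law of the random set $T$. Lemma 3(II) needs only a weight large enough that the kernel is at most $\eta$ between distinct patterns. ♣

## 7. Conclusion

We showed that $\psi(c)=\max\{0,2c-2\}$ is the best guarantee for Gaussian kernel variable selection that is available in polynomial time. It is also the best guarantee available with a number of variables, or of samples, that does not grow with $d$.

The positive result concerns well-separated distributions, and the lower bounds show that this is unavoidable without further assumptions. The computational lower bounds concern the selection objective and do not exclude efficient tests of another form. Several questions remain open: the exact curve for $\lambda>0$, the threshold for $\lambda\ge1/8$, and the best rate in place of $m^{-1/3}$.

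## References

[1] Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3).

[2] Boutsidis C, Drineas P, Mahoney MW (2009) Unsupervised feature selection for the $k$-means clustering problem. *Advances in Neural Information Processing Systems* 22.

[3] Chan SO, Papailiopoulos D, Rubinstein A (2016) On the approximability of sparse PCA. *Conference on Learning Theory*.

[4] Dey SS, Mazumder R, Wang G (2022) Using $\ell_1$-relaxation and integer programming to obtain dual bounds for sparse PCA. *Operations Research* 70(3).

[5] Drineas P, Mahoney MW, Muthukrishnan S (2006) Sampling algorithms for $\ell_2$ regression and applications. *ACM-SIAM Symposium on Discrete Algorithms*.

[6] Feige U (1998) A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45(4).

[7] Feldman V (2006) Optimal hardness results for maximizing agreements with monomials. *IEEE Conference on Computational Complexity*.

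[8] Feldman V, Guruswami V, Raghavendra P, Wu Y (2012) Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing* 41(6).

[9] Gretton A, Borgwardt KM, Rasch MJ, Schölkopf B, Smola A (2012) A kernel two-sample test. *Journal of Machine Learning Research* 13.

[10] Håstad J, Venkatesh S (2004) On the advantage over a random assignment. *Random Structures & Algorithms* 25(2).

[11] Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

[12] Li L, Xia Y (2026) The continuous relaxation of sparse PCA is NP-hard. arXiv:2607.09429.

[13] Liu F, Xu W, Lu J, Zhang G, Gretton A, Sutherland DJ (2020) Learning deep kernels for non-parametric two-sample tests. *International Conference on Machine Learning*.

[14] Manurangsi P (2020) Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1910.11850.

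[15] Mitsuzawa K, Kanagawa M, Bortoli S, Grossi M, Papotti P (2023) Variable selection in maximum mean discrepancy for interpretable distribution comparison. arXiv:2311.01537.

[16] Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

[17] Raz R (1998) A parallel repetition theorem. *SIAM Journal on Computing* 27(3).

[18] Song L, Smola A, Gretton A, Borgwardt KM, Bedo J (2007) Supervised feature selection via dependence estimation. *International Conference on Machine Learning*.

[19] Sutherland DJ, Tung HY, Strathmann H, De S, Ramdas A, Smola A, Gretton A (2017) Generative models and model criticism via optimized maximum mean discrepancy. *International Conference on Learning Representations*.

[20] Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press).

[21] Wang J, Dey SS, Xie Y (2023) Variable selection for kernel two-sample tests. arXiv:2302.07415.

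---

# Supplementary Material

## A. Proofs of Technical Results in Section 4

We use the elementary inequality
$$|e^{-u}-e^{-v}|\le\frac{|u-v|}{\max\{1,u,v\}},\qquad u,v\ge0.\tag{2}$$
To see it, let $u<v$. The bound $v-u$ is clear. The function $u\mapsto e^{-u}-e^{-v}$ is convex on $[0,v]$, is at most $1$ at $0$, and vanishes at $v$, so it is also at most $1-u/v$.

In particular, if $w'\ne0$ and $w''=\beta w'/\|w'\|_1$, then
$$\sup_{x,y}|K_{w''}(x,y)-K_{w'}(x,y)|\le\big|\|w'\|_1-\beta\big|/\beta.\tag{3}$$
We also use the fact that a uniform change of $\gamma$ in the kernel changes the squared MMD by at most $4\gamma$.

**Lemma 1 (Coordinate Sampling).** *Fix a non-zero $w\in\mathbb R_+^D$ and $2M$ points of $\mathbb R^D$, called landmarks. Put $\rho=\sqrt{2M/m}$. There is a random non-zero $\hat w\in\mathbb R_+^D$, supported on at most $m$ of the variables used by $w$, with the following properties. Write $K=K_w$ and $\hat K=K_{\hat w}$. For all landmarks $a,a'$ and all $x,y\in\mathbb R^D$:*

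*(I) $\mathbb E\hat K(x,y)\ge K(x,y)$;*

*(II) $\mathbb E|\hat K(a,a')-K(a,a')|\le\rho$ and $\mathbb E\big(\hat K(a,a')^{1/2}-K(a,a')^{1/2}\big)^2\le\rho^2$;*

*(III) $\mathbb E\big|K(x,a)\hat K(x,a')-\hat K(x,a)K(x,a')\big|\le2\rho$;*

*(IV) $\mathbb E\big|\|\hat w\|_1-\|w\|_1\big|\le\rho\|w\|_1$.*

*Proof.* Delete the coordinates on which $w$ vanishes. Let $\mathcal L$ be the span of the all-ones vector $\mathbf 1$ and the differences of landmarks. Its dimension $r$ is at most $2M$. Take a $\langle\cdot,\cdot\rangle_w$-orthonormal basis $v_1,\dots,v_r$ of $\mathcal L$, and set
$$\pi_s=\frac{w^{(s)}}{r}\sum_{j\in[r]}\big(v_j^{(s)}\big)^2.$$
These numbers sum to $1$. By the Cauchy–Schwarz inequality, $w^{(s)}(v^{(s)})^2\le r\pi_s\|v\|_w^2$ for all $v\in\mathcal L$. Taking $v=\mathbf 1$ shows that $\pi_s>0$.

Draw $s_1,\dots,s_m$ independently from $\pi$, and let
$$\hat w=\frac1m\sum_{j\in[m]}\frac{w^{(s_j)}}{\pi_{s_j}}\,\mathbf e_{s_j}.$$
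Then $\mathbb E\hat w=w$, so (I) follows from Jensen's inequality. For $v\in\mathcal L$ and an arbitrary vector $y$,
$$\mathbb E\big(\langle v,y\rangle_{\hat w}-\langle v,y\rangle_w\big)^2\le\frac1m\sum_s\frac{(w^{(s)}v^{(s)}y^{(s)})^2}{\pi_s}\le\rho^2\|v\|_w^2\|y\|_w^2.\tag{4}$$
Taking $v=y=\mathbf 1$ gives (IV). Parts (II) and (III) are trivial when $a=a'$, so assume $a\ne a'$. Taking $v=y=a-a'$ in (4) and applying (2) gives (II).

For (III), write the two products as $e^{-u}$ and $e^{-u'}$, where
$$u=\|x-a\|_w^2+\|x-a'\|_{\hat w}^2,\qquad u'=\|x-a\|_{\hat w}^2+\|x-a'\|_w^2.$$
Let $Q=\|x-a\|_w^2+\|x-a'\|_w^2>0$, so that $\max\{u,u'\}\ge Q/2$. With $v=a-a'\in\mathcal L$ and $y=2x-a-a'$, we have $u-u'=\langle v,y\rangle_{\hat w}-\langle v,y\rangle_w$. By (4) and the parallelogram law,
$$\mathbb E|u-u'|\le\rho\|v\|_w\|y\|_w\le\tfrac\rho2\big(\|v\|_w^2+\|y\|_w^2\big)=\rho Q.$$
Now (2) gives (III). □

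**Proof of Theorem 1.** Let $M=\lceil m^{1/3}\rceil$. For now, let $\mu'$ and $\nu'$ be the empirical measures of two arbitrary lists of $M$ points. Apply Lemma 1 with these $2M$ points as landmarks. In Steps 1–3, expectations are over $\hat w$ only. Define
$$A=\|\mu'\|_K,\quad B=\|\nu'\|_K,\quad A_0=\frac{K(\mu,\mu')}{A},\quad B_0=\frac{K(\nu,\nu')}{B}.$$
All four numbers lie in $(0,1]$. Put
$$\theta=\max\{0,A+B-1\},\qquad\theta_0=A_0+B_0-1.$$
Since $(1-A)(1-B)\ge0$, we have $\theta\le AB$.

Let $\hat A=\|\mu'\|_{\hat K}$ and $\hat B=\|\nu'\|_{\hat K}$. The numbers $A$ and $\hat A$ are the norms of $K^{1/2}$ and $\hat K^{1/2}$ in $L^2(\mu'\otimes\mu')$. Hence Lemma 1(II) and the triangle inequality give $\mathbb E\hat A\le A+\rho$. Lemma 1(II) also gives $\mathbb E\hat A^2\le A^2+\rho$. The same bounds hold for $\hat B$.

*Step 1: the cross terms.* Fix $x$. Write $p=K(x,\mu')$ and $q=K(x,\nu')$, and define $\hat p,\hat q$ in the same way from $\hat K$. By the Cauchy–Schwarz inequality, $p\le A$, $\hat p\le\hat A$ and $\hat q\le\hat B$. Therefore
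$$A\hat q=(A-p)\hat q+p\hat q\le(A-p)\hat B+q\hat A+|p\hat q-\hat pq|.$$
Averaging Lemma 1(III) over $a\sim\mu'$ and $a'\sim\nu'$ gives $\mathbb E|p\hat q-\hat pq|\le2\rho$. As $A-p$ and $q$ lie in $[0,1]$, it follows that
$$A\,\mathbb E\hat q\le(A-p)B+qA+4\rho.$$
Integrate over $x\sim\mu$, and multiply by $\theta/(AB)\le1$. Using $\theta/B\le1$, we obtain the first inequality below. The second follows by symmetry.
$$\begin{aligned}\frac\theta B\,\mathbb E\hat K(\mu,\nu')&\le\theta(1-A_0)+K(\mu,\nu')+4\rho,\\ \frac\theta A\,\mathbb E\hat K(\nu,\mu')&\le\theta(1-B_0)+K(\nu,\mu')+4\rho.\end{aligned}\tag{5}$$

*Step 2: a test measure.* Let $\chi=\theta(\mu'/A-\nu'/B)$. Expanding $\|\mu-\nu-\chi\|_{\hat K}^2\ge0$ gives
$$\Gamma(\hat w)\ge2\hat K(\mu-\nu,\chi)-\hat K(\chi,\chi).$$
By Lemma 1(I), $\mathbb E\hat K(\mu,\mu')\ge AA_0$ and $\mathbb E\hat K(\nu,\nu')\ge BB_0$. Set $X=K(\mu,\nu')+K(\nu,\mu')$. Together with (5), this yields
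$$\mathbb E\hat K(\mu-\nu,\chi)\ge\theta(A_0+B_0)-\theta(2-A_0-B_0)-X-8\rho=2\theta\theta_0-X-8\rho.$$
Since $\hat K(\mu',\nu')\ge0$, we also have
$$\mathbb E\hat K(\chi,\chi)\le\frac{\theta^2}{A^2}\mathbb E\hat A^2+\frac{\theta^2}{B^2}\mathbb E\hat B^2\le2\theta^2+2\rho.$$
Thus $\mathbb E\Gamma(\hat w)\ge2(2\theta\theta_0-\theta^2)-2X-18\rho$.

*Step 3: a scalar inequality.* Let $\Delta_1=\|\mu-\mu'\|_K$ and $\Delta_2=\|\nu-\nu'\|_K$. The number $A_0$ is the length of the projection of $\mu$ onto the line spanned by $\mu'$. Hence $|A_0-A|\le\Delta_1$ and $A_0^2\ge\|\mu\|_K^2-\Delta_1^2$, and likewise for $B_0$. Moreover,
$$\theta_0^2=A_0^2+B_0^2-1+2(1-A_0)(1-B_0)\ge A_0^2+B_0^2-1.$$
We claim that
$$2\theta\theta_0-\theta^2\ge A_0^2+B_0^2-1-(\Delta_1+\Delta_2)^2.$$
There are three cases.

- If $A+B\ge1$, the left side equals $\theta_0^2-(\theta-\theta_0)^2$, and $|\theta-\theta_0|\le\Delta_1+\Delta_2$.
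- If $A+B<1$ and $\theta_0\ge0$, the left side is $0$, and $\theta_0^2\le(\Delta_1+\Delta_2)^2$.
- If $A+B<1$ and $\theta_0<0$, the left side is $0$, and $A_0^2+B_0^2-1\le\theta_0<0$.

The claim follows in each case.

Now let $\tilde w=\|w\|_1\hat w/\|\hat w\|_1$. By (3) and Lemma 1(IV), this rescaling costs at most $4\rho$ in expectation. Combining the bounds, we get
$$\mathbb E\Gamma(\tilde w)\ge2\big(\|\mu\|_K^2+\|\nu\|_K^2-X-1\big)-6(\Delta_1^2+\Delta_2^2)-22\rho.\tag{6}$$

*Step 4: choice of landmarks.* Draw the two lists i.i.d. from $\mu$ and $\nu$, respectively. Then $X$ has mean $2K(\mu,\nu)$, and each $\Delta_i^2$ has mean at most $1/M$. So for some choice of the lists, the right side of (6) is at least $2\Gamma(w)-2-12/M-22\rho$. Finally, $1/M\le m^{-1/3}$ and $\rho\le2m^{-1/3}$. Some realization of $\tilde w$ therefore satisfies the theorem. □

The next lemma is a standard consequence of VC theory.

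**Lemma 2 (Uniform Concentration).** *For $n\ge2$ and $1\le m\le D$,*
$$\mathbb E\sup_{w\in\mathbb R_+^D,\ \|w\|_0\le m}|\Gamma_n(w)-\Gamma(w)|=O\Big(\sqrt{m\log(eD/m)/n}\Big).$$

*Proof.* We have $K_w(x,y)=\int_0^\infty e^{-u}\,\mathbf 1\{\|x-y\|_w^2\le u\}\,du$. The indicators are halfspaces in at most $m$ of the $D$ features $(x^{(s)}-y^{(s)})^2$. By Sauer's lemma, they realize at most $\binom Dm(ek/(m+1))^{m+1}$ patterns on $k>m$ points. Hence their VC dimension is $O(m\log(eD/m))$.

For a class of VC dimension $v$, the expected uniform deviation of a mean of $k$ i.i.d. terms is $O(\sqrt{v/k})$ [20, Theorem 8.3.23]. This bound passes to the mixtures $K_w$.

Up to $4/n$, $\Gamma_n(w)$ is a U-statistic of order two in the pairs $(x_i,y_i)$. Its mean is $\Gamma(w)$, and its kernel is a signed sum of four values of $K_w$. Such a statistic is an average, over permutations, of means of $\lfloor n/2\rfloor$ i.i.d. terms [11]. The result follows by convexity of the supremum. □

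**Proof of Theorem 2.** Each $G_s$ has $O(n^2N^2)$ elements and $m\le D$, which gives the running time.

Take $w\in\mathcal W(m,\beta)$, and round each $w^{(s)}$ down to an element $w'^{(s)}$ of $G_s$. Let $h\in H_s$. If $w^{(s)}h\le N$, then $(w^{(s)}-w'^{(s)})h\le1/N$. Otherwise $w'^{(s)}h\ge N$. In both cases, $|e^{-w'^{(s)}h}-e^{-w^{(s)}h}|\le1/N$. Hence $|K_{w'}-K_w|\le m/N$ on all pairs of data points.

Also $\beta(1-m/N)\le\|w'\|_1\le\beta$. By (3), normalizing $w'$ changes the kernel by at most another $m/N$. The total change in $\Gamma_n$ is at most $8m/N\le\epsilon/6$. Allowing for the evaluation error, we obtain
$$\Gamma_n(\hat w)\ge\max_{\mathcal W(m,\beta)}\Gamma_n-\epsilon/3.$$

If $n\ge C'\epsilon^{-2}m\log(eD/m)$ for a large constant $C'$, then by Lemma 2 and Markov's inequality, with probability at least $0.9$,
$$\sup_{\mathcal W(m,\beta)}|\Gamma_n-\Gamma|\le\epsilon/6,\qquad\text{and so}\qquad\Gamma(\hat w)\ge\max_{\mathcal W(m,\beta)}\Gamma-2\epsilon/3.\tag{7}$$
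This proves (III).

For (I) and (II), it remains to check that $\max_{\mathcal W(m,\beta)}\Gamma\ge\psi(\mathrm{OPT})-\epsilon/3$ for every pair of distributions, including empirical ones. If $m=d$, this holds because $\psi(c)\le c$ on $[0,2]$. Otherwise $56m^{-1/3}\le\epsilon/3$, and it follows from Theorem 1 and $\Gamma\ge0$. □

## B. Proofs of Technical Results in Section 5

Given $w$, let $T$ be the random set that contains each coordinate $s$ independently with probability $1-e^{-w^{(s)}}$. For binary vectors, $K_w(x,y)=\mathbb P(x^{(T)}=y^{(T)})$. So a signed measure $\xi$ on the cube, with marginals $\xi_T$, satisfies
$$\|\xi\|_{K_w}^2=\mathbb E\|\xi_T\|_2^2.\tag{8}$$

All our lower bounds use one template. Let $\eta\in(0,1/2]$. Let $\mu_0,\nu_0$ be distributions on $\{0,1\}^J$ under which every coordinate has mean at most $\eta$. For $T\subseteq J$, define
$$g(T)=\mu_0(x^{(T)}=\mathbf 0)-\nu_0(x^{(T)}=\mathbf 0).$$
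Add a coordinate with index $0$ that is zero under $\mu_0$ and $\nu_0$. For $b\in[0,1]$, set
$$\mu=(1-b)\mu_0+b\,\delta_{\mathbf 0},\qquad\nu=(1-b)\nu_0+b\,\delta_{\mathbf e_0}.\tag{9}$$

**Lemma 3 (MMD of the Template).** *For the pair (9), the following hold.*

*(I) For every $w$, $\Gamma(w)\le2b^2+2\eta+2\,\mathbb E|g(T)|$, where $T\subseteq J$ is the random set associated with $w^{(J)}$.*

*(II) Suppose $g(S)\ge1-2\eta$. Let $d=|S|+1$, and let $w\in\mathcal W(d,d/\eta)$ give weight $1/\eta$ to each coordinate of $S\cup\{0\}$. Then $\Gamma(w)\ge1+b^2-6\eta$. If $b=0$, then also $K_w(\mu,\nu)\le3\eta$, $K_w(\nu,\nu)\le3\eta$ and $\mathcal V(w)\le156\eta$.*

*Proof.* (I) Let $\xi=\mu_0-\nu_0$. A non-zero pattern on $T$ has probability at most $\eta$ under each distribution, and $\|\xi_T\|_1\le2$. By (8), $\|\xi\|_{K_w}^2\le\mathbb Eg(T)^2+2\eta$. Moreover,
$$K_w(\xi,\delta_{\mathbf 0}-\delta_{\mathbf e_0})=\big(1-e^{-w^{(0)}}\big)\mathbb Eg(T),\qquad\|\delta_{\mathbf 0}-\delta_{\mathbf e_0}\|_{K_w}^2\le2.$$
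Expand the squared norm of $\mu-\nu=(1-b)\xi+b(\delta_{\mathbf 0}-\delta_{\mathbf e_0})$, and use $|g|\le1$ and $2b(1-b)\le1$.

(II) Let $K^*(x,y)$ be the indicator that $x$ and $y$ agree on $S\cup\{0\}$. On the cube, $0\le K_w-K^*\le e^{-1/\eta}\le\eta$. The patterns $\mathbf 0$ and $\mathbf e_0$ give
$$\|\mu-\nu\|_{K^*}^2\ge\big(b+(1-b)g(S)\big)^2+b^2\ge1-4\eta+b^2.$$
Passing to $K_w$ loses at most $2\eta$.

Now let $b=0$. Then $\mu(x^{(S)}=\mathbf 0)\ge1-2\eta$, so $K_w(\mu,\mu)\ge1-4\eta$. Every pattern on $S$ has $\nu$-probability at most $2\eta$, so $K_w(x,\nu)\le3\eta$ for every binary $x$. The random variable
$$f_w(x)-f_w(y)-1=-\big(1-K_w(x,\mu)\big)-K_w(x,\nu)-K_w(y,\mu)+K_w(y,\nu)$$
is bounded by $3$ in absolute value, and its mean absolute value is at most $13\eta$. Thus $\mathcal V(w)\le4\cdot3\cdot13\eta$. □

Given $c\in[0,2)$ and $\epsilon>0$, we fix a rational $b\in[0,1]$ and a number $\eta$, with $1/\eta$ an integer, such that
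$$1+b^2-6\eta\ge c,\qquad2b^2+6\eta\le\psi(c)+\epsilon/2.\tag{10}$$
If $c<1$, take $b=0$. If $c\ge1$, take $c-1<b^2<c-1+\epsilon/8$. In both cases every sufficiently small $\eta$ works.

A Label Cover instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma_u$ and $\Sigma_v$, and a map $\pi_e:\Sigma_u\to\Sigma_v$ for each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. The value of the instance is the largest fraction of edges that a labeling satisfies. We use two known results, valid for each constant $\zeta>0$, on distinguishing value $1$ from value less than $\zeta$.

- The problem is NP-hard, even on bi-regular graphs with alphabets of constant size [1, 6, 17].
- Under randomized Gap-ETH, it cannot be solved in time $h(k)N^{o(k)}$ for any $h$, where $k=|U|$ and $N$ is the size of the instance [14, Theorem 1].

**Proof of Theorem 3.** Set
$$p=\eta/2,\qquad t=2/\eta^2,\qquad\gamma=\eta/(2t),\qquad\zeta=\eta/t^6.$$
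Both $(1-p)^t$ and $(1-\gamma)^{t^2}$ are at most $e^{-1/\eta}\le\eta$.

*Construction.* Given a Label Cover instance, let $J=\{(i,u,\ell):i\in[t],\ u\in U,\ \ell\in\Sigma_u\}$. Generate $x\in\{0,1\}^J$ as follows.

1. Draw $v\in V$ with probability proportional to its degree. Draw $t$ independent uniform edges $e_i=(u_i,v)$ at $v$.
2. Draw sets $R_1,\dots,R_t\subseteq\Sigma_v$, each containing every label independently with probability $p$. Under $\mu_0$ the sets are all equal. Under $\nu_0$ they are independent.
3. For $i\in[t]$ and $\ell\in\Sigma_{u_i}$, set coordinate $(i,u_i,\ell)$ to $1$ if $\pi_{e_i}(\ell)\in R_i$. Otherwise set it to $1$ independently with probability $\gamma$. All other coordinates are $0$.

Each coordinate has mean at most $p+\gamma\le\eta$. Define $\mu,\nu$ by (9), and put $d=t|U|+1$ and $\beta=d/\eta$.

*Completeness.* Suppose a labeling $\ell$ satisfies all edges. Let $S=\{(i,u,\ell(u)):i\in[t],\ u\in U\}$. Then $x^{(S)}=\mathbf 0$ exactly when $\ell(v)$ lies in no $R_i$ and none of the $t$ relevant $\gamma$-coins comes up $1$. Hence
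$$\mu_0(x^{(S)}=\mathbf 0)\ge1-p-t\gamma=1-\eta,\qquad\nu_0(x^{(S)}=\mathbf 0)\le(1-p)^t\le\eta.$$
By Lemma 3(II) and (10), $\mathrm{OPT}\ge c$. If $c<1$, the same weights give $F_\lambda\ge1-6\eta-156\lambda\eta$, which is at least $c$ for small $\eta$.

*Soundness.* Suppose the value is less than $\zeta$, and fix $T\subseteq J$. Let $T_{i,u}=\{\ell:(i,u,\ell)\in T\}$. Condition on the edges, and put $I_i=\pi_{e_i}(T_{i,u_i})$ and $L=\sum_i|T_{i,u_i}|$. The conditional probabilities of $x^{(T)}=\mathbf 0$ under $\mu_0$ and $\nu_0$ are
$$(1-\gamma)^L(1-p)^{|\bigcup_iI_i|}\qquad\text{and}\qquad(1-\gamma)^L(1-p)^{\sum_i|I_i|}.$$
They are equal if the sets $I_i$ are pairwise disjoint. Both are at most $\eta$ if some $|T_{i,u_i}|$ exceeds $t^2$. Therefore
$$|g(T)|\le\eta+\sum_{i<j}\mathbb P(\mathcal B_{ij}),$$
where $\mathcal B_{ij}$ is the event that $|T_{i,u_i}|\le t^2$, $|T_{j,u_j}|\le t^2$ and $I_i\cap I_j\ne\emptyset$.

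Fix $i<j$, and consider the following random labeling. Each $u$ takes a uniform element of $T_{i,u}$. Each $v$ picks a uniform incident edge $e'=(u',v)$ and takes the image under $\pi_{e'}$ of a uniform element of $T_{j,u'}$. All choices are independent, and an empty list gives an arbitrary label. Since $e_i$ is a uniform edge, this labeling satisfies an expected fraction at least $\mathbb P(\mathcal B_{ij})/t^4$ of the edges.

Thus $\mathbb P(\mathcal B_{ij})\le t^4\zeta$, and $|g(T)|\le\eta+t^6\zeta=2\eta$. By Lemma 3(I) and (10), every $w$ satisfies
$$\Gamma(w)\le2b^2+6\eta\le\psi(c)+\epsilon/2.$$

*Part (I).* For a bi-regular instance with constant alphabets, the sampling procedure has polynomially many outcomes. Their probabilities have a common denominator $n$ of polynomial size. Listing the outcomes with multiplicity gives a data set whose empirical distributions are exactly $\mu$ and $\nu$.

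*Part (II).* For arbitrary alphabets, each sample can be generated in time polynomial in $N$. Run the selection rule on such samples, and estimate $\Gamma(\hat w)$ to within $\epsilon/8$ from $O(\epsilon^{-2})$ fresh samples. Accept if the estimate is at least $\psi(c)+3\epsilon/4$. A constant number of repetitions distinguishes the two cases with probability at least $2/3$. Since $d=tk+1$ and $D\le tN+1$, the total time is $h'(k)N^{o(k)}$ for some $h'$. This contradicts Gap-ETH. □

**Proof of Theorem 4.** Fix an integer $k\ge4/\epsilon$, so that $k>8$. Apply the reduction of Theorem 3(I) with $b=0$ and $\eta=3^{-k}/2$. It produces $\mu,\nu$ in some dimension $D_0$, which we may assume is large, and a sparsity level $d_0$. In the completeness case, the weights $w_0$ of Lemma 3(II) have $\Gamma(w_0)\ge1-6\eta\ge4/9$. In the soundness case, $\Gamma\le6\eta$ for all weights.

*Products.* Put
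$$r=\lceil\log_3D_0\rceil,\qquad n=3^{kr},\qquad D=rD_0,\qquad d=rd_0,\qquad\beta=d/\eta.$$
Then $n$ is polynomial in $D_0$, and $D\le9^r=n^{2/k}\le n^{\epsilon}$. With $\bar\mu=(\mu+\nu)/2$ and $\xi=(\mu-\nu)/2$, define
$$\mu^+=\bar\mu^{\otimes r}+\xi^{\otimes r},\qquad\mu^-=\bar\mu^{\otimes r}-\xi^{\otimes r}.$$
To sample from $\mu^+$, choose a uniform subset of $[r]$ of even size, draw those blocks from $\nu$, and draw the others from $\mu$. For $\mu^-$, use a subset of odd size.

The kernel factors over the blocks. So for $w=(w_1,\dots,w_r)$,
$$\|\mu^+-\mu^-\|_{K_w}=2\prod_{j\in[r]}\frac{\Gamma(w_j)^{1/2}}2.$$
In the completeness case, this is at least $2\cdot3^{-r}=2n^{-1/k}$ at $w^*=(w_0,\dots,w_0)\in\mathcal W(d,\beta)$. In the soundness case, it is at most $2(3\eta/2)^{r/2}\le2n^{-1/2}$ for every $w$.

*Sampling.* The data set consists of $n$ draws from each of $\mu^+$ and $\mu^-$, with empirical measures $\mu_n^\pm$. For fixed $T$, the variable $\|(\mu_n^\pm-\mu^\pm)_T\|_2$ has mean at most $n^{-1/2}$. It changes by at most $\sqrt2/n$ when one draw changes. By McDiarmid's inequality, it exceeds $n^{-1/2}+u$ with probability at most $e^{-nu^2}$.

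Take $u^2=(D+3)/n$, apply a union bound over both signs and all $2^D$ sets, and use (8). With probability at least $0.9$,
$$\sup_w\|\mu_n^\pm-\mu^\pm\|_{K_w}\le3\sqrt{D/n}\le3n^{-1/2+1/k}.$$
On this event, and for large $n$, we have $\sup_w\Gamma_n(w)\le64n^{-1+2/k}\le n^{-1+\epsilon}$ in the soundness case. In the completeness case, $\Gamma_n(w^*)\ge n^{-2/k}\ge n^{-\epsilon/2}$.

*Variance.* In the completeness case, write $K=K_{w^*}$ and $\bar\mu_n=(\mu_n^++\mu_n^-)/2$. Let $f$ be the empirical witness function, whose squared RKHS norm is $\Gamma_n(w^*)$. The Cauchy–Schwarz inequality in the tensor square of the RKHS gives
$$\mathcal V_n(w^*)\le16\int f^2d\bar\mu_n\le16\,\Gamma_n(w^*)\Big(\iint K^2\,d\bar\mu_n\,d\bar\mu_n\Big)^{1/2}\le16\,\Gamma_n(w^*)\|\bar\mu_n\|_K.$$
By Lemma 3(II), $\|\bar\mu\|_{K_{w_0}}^2\le(1+9\eta)/4\le1/2$. Hence $\|\bar\mu_n\|_K\le2^{-r/2}+3n^{-1/2+1/k}$, which tends to $0$. For large $n$, we conclude that $F_{\lambda,n}(w^*)\ge\Gamma_n(w^*)/2\ge n^{-\epsilon}$. □

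## C. Proofs of Technical Results in Section 6

**Proof of Theorem 5.** Take $b,\eta$ as in (10). Let $k=d-1$, $N=\lfloor(D-1)/k\rfloor$ and $\beta=d/\eta$. Use the coordinates $J=[k]\times[N]$ and the extra coordinate $0$. Any remaining coordinates are identically zero and do not affect the kernel.

Define $p$ by $(1-p)^k=\eta$. Then $p\le1/(\eta k)\le\eta$ for $k\ge\eta^{-2}$. Under $\nu_0$, let the coordinates be independent Bernoulli$(p)$ variables. For a set $S$ with one element from each of the $k$ rows of $J$, let $\mu_{0,S}$ be $\nu_0$ conditioned on $x^{(S)}=\mathbf 0$. Define $\mu_S$ and $\nu$ by (9), and write $\Gamma_S$ for their squared MMD. Here
$$g_S(T)=(1-p)^{|T\setminus S|}\big(1-(1-p)^{|T\cap S|}\big)\ge0.$$
In particular, $g_S(S)=1-\eta$, so $\mathrm{OPT}\ge c$ by Lemma 3(II).

If $|T|>2k$, the first factor of $g_S(T)$ is at most $\eta$. If $|T\cap S|\le\eta^2k$, the second factor is at most $p\eta^2k\le\eta$. Thus
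$$g_S(T)>\eta\quad\Longrightarrow\quad|T|\le2k\ \text{ and }\ |T\cap S|>\eta^2k.\tag{11}$$

(I) If $\|w\|_0\le\eta^2k$, the random set $T$ has at most $\eta^2k$ elements. By (11), Lemma 3(I) and (10), $\Gamma_S(w)\le2b^2+4\eta<\psi(c)+\epsilon$.

(II) Let $S$ be uniformly random. A given set of $j$ coordinates is contained in $S$ with probability at most $N^{-j}$. By (11) and a union bound over the subsets of $T$, every fixed $T$ satisfies
$$\mathbb P_S\big(g_S(T)>\eta\big)\le4^kN^{-\eta^2k}.$$
Fix $w$. By Lemma 3(I) and (10), $\Gamma_S(w)\ge\psi(c)+\epsilon$ forces $\mathbb P_T(g_S(T)>\eta)>\eta$. By Markov's inequality, this happens with probability at most $\eta^{-1}4^kN^{-\eta^2k}$ over $S$.

Let $\mu_*=(1-b)\nu_0+b\delta_{\mathbf 0}$. Then $\mu_S\le\eta^{-1}\mu_*$, and neither $\mu_*$ nor $\nu$ depends on $S$. If the data were drawn from $(\mu_*,\nu)$, the output of the rule would be independent of $S$. By a change of measure, the success probability averaged over $S$ is at most $\eta^{-n-1}4^kN^{-\eta^2k}$. For this to be at least $2/3$, we need
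$$(n+1)\log(1/\eta)\ge k\big(\eta^2\log N-\log4\big)-1.$$
Since $N\ge\lfloor D/d\rfloor$, the claim follows when $C$ is large enough. □

**Proof of Theorem 6.** (I) Run Algorithm 1 as in Theorem 2(II), with $\epsilon=(c-1)/2$. Reject if the computed value of $\Gamma_n(\hat w)$ is at least $\epsilon$. On the event (7), $\Gamma_n(\hat w)\le\epsilon/6$ under the null hypothesis. Under the alternative, $\Gamma_n(\hat w)\ge\psi(c)-7\epsilon/6>2\epsilon$. The evaluation error is at most $\epsilon/12$, so the decision is correct.

(II) Use the construction of Theorem 5 with $b=0$. Compare the null pair $(\nu_0,\nu_0)$ with the alternative $(\mu_{0,S},\nu_0)$, where $S$ is uniformly random. The likelihood ratio of one $x$-observation is $L_S=(1-p)^{-k}\mathbf 1\{x^{(S)}=\mathbf 0\}$, and $\mathbb E_{\nu_0}[L_SL_{S'}]=(1-p)^{-|S\cap S'|}$.

For independent $S,S'$, the overlap $|S\cap S'|$ is Binomial$(k,1/N)$. So the $\chi^2$-divergence between the two laws of the data satisfies
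$$1+\chi^2=\mathbb E(1-p)^{-n|S\cap S'|}=\Big(1+\frac{\eta^{-n/k}-1}{N}\Big)^k\le\exp\big(k\eta^{-n/k}/N\big).$$
As $D\ge d^3$, we have $N\ge\lfloor D^{2/3}\rfloor\ge k^2$. If $n\le k\log N/(4\log(1/\eta))$, then $\chi^2\le\exp(N^{-1/4})-1$. For large $d$, the total variation distance is then less than $1/3$, so no test has both error probabilities at most $1/3$. Since $k\log N=\Omega(d\log D)$, the claim follows. □
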